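# Stacked Coherent-Set Detectors Converge to the Optimal Nonlinear Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Pughe-Sanford et al. model a sensory neuron as a unit that performs past–future canonical correlation analysis (CCA) and rectifies the result. They analyze one such unit for linear dynamics and propose that the units can be composed hierarchically without backpropagation. We determine what such a hierarchy computes. Let a nonlinear Markov process be observed through exponential-family noise, and let each layer apply CCA to the stimulus and to rectified outputs of the preceding layer. Under observability and integrability conditions, the network recovers the true past–future Koopman operator to any prescribed accuracy. Its predictive neurons then encode the Bayesian forward filter, and its retrospective neurons the backward filter, each up to an affine readout. No layer is given hidden states, a generative model, or an error signal from above. The number of neurons has no explicit dependence on the sensor dimension. For a fixed number of hidden states it is polynomial in the inverse accuracy and the conditioning. For positive chains with bounded likelihood ratios, the error falls exponentially with depth.

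---

The coherent-set theory of sensory neurons [1] assigns each neuron a singular function of the stochastic Koopman operator (SKO). The neuron estimates this function by past–future CCA and reports its sign or its rectified value. For stable Ornstein–Uhlenbeck dynamics the relevant singular function is linear, so one neuron suffices. For nonlinear dynamics, CCA returns only the best approximation within the span of the neuron's inputs. The theory therefore needs upstream neurons, following the same rule, to supply the right features.

It is not clear that they do. Each layer optimizes its own second-order objective and passes on only a few projections. Moreover, for partially observed dynamics the true singular functions are linear functionals of the posterior of the hidden state. The usual computation of that posterior multiplies a prior by a likelihood and normalizes the product at every time step. A trained network of coherent-set detectors only adds, delays and rectifies.

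We prove that these operations suffice and that greedy CCA finds the weights. If one more layer barely improves the CCA score, then the current layer already obeys Bayes' rule approximately. Since the score is bounded, this must eventually happen. The main theorem uses populations of rectifiers with varied thresholds and directions. We also give a condition under which such populations can be built from the zero-threshold neurons of [1].

Section 1 reviews earlier work and Section 2 specifies the stimuli. Section 3 defines the network and states the convergence theorems. Section 4 treats fixed features and zero-threshold neurons, and Section 5 interprets the results physiologically. All proofs are in the Supplement.

## 1 Related Work

Qin et al. [2] trained a two-layer network of rectified CCA units and found hierarchical visual features numerically. Other extensions of [1] concern local modes near saddles [3] and local predictive directions [4]. The variational characterization of Koopman singular functions is developed in [5], and VAMPnets optimize it by backpropagation [6]. Greedy stacking of temporal objectives goes back to slow feature analysis [7]. Our wiring, with a forward stream, a backward stream and one delay per layer, follows the linear lattice filter of [8]. We know of no earlier proof that such a hierarchy reaches the nonlinear optimum.

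For linear Gaussian systems, past–future CCA yields the Kalman state [9], and neural circuits that learn Kalman filtering are known [12]. Nonlinear neural filters such as [13] are approximate and start from a generative model. Spectral algorithms for hidden Markov models [10] and the kernel Bayes rule [11] have guarantees, but they build the Bayesian update into the algorithm. As a method for finite models, [10] scales better with the number of states than our network does. Our question is whether the update arises from the neuron model itself.

The closest arguments come from supervised learning. Alternating least squares with recalibration learns generalized linear models [14]. More generally, a calibrated predictor whose residual is uncorrelated with its inputs competes with such models [15]. We borrow this idea. Here, however, there are no labels, and one regressor, the log-prior, depends on the unknown filter. We remove that circularity by combining stationarity with the relative-entropy argument of filter stability theory [16, 17]. Theorem 3 uses a standard dimension argument against fixed features [18].

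## 2 Partially observed dynamics and their Koopman operator

Let $(X_t)_{t\in\mathbb Z}$ be a stationary Markov process on a standard Borel space $\mathcal X$, with marginal law $\pi$. It need not be reversible. Given this process, the observations $y_t\in\mathbb R^n$ are independent, and $y_t$ has density $g(\cdot\mid X_t)$ with respect to its marginal law $\mu$.

Write $\langle f,f'\rangle=\int ff'\,d\pi$. For a random function $F$ on $\mathcal X$, put $\|F\|^2=\mathbb E\langle F,F\rangle$. The *forward filter* $p_t$ is the density of $X_t$ with respect to $\pi$ given $y_{\le t}$. The *backward filter* $\tilde p_t$ is the density given $y_{\ge t}$. The operator $Tf(x)=\mathbb E[f(X_{t-1})\mid X_t=x]$ advances densities by one step, and Bayes' rule reads

$$p_t=\frac{g(y_t\mid\cdot)\,Tp_{t-1}}{\langle g(y_t\mid\cdot),Tp_{t-1}\rangle}.\tag{1}$$

The object to be learned is

$$K\varphi=\mathbb E[\varphi\mid y_{\le0}],$$

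acting on centered square-integrable functions of $y_{\ge1}$. This is the SKO between adjacent lag vectors of infinite length, with the trivial singular pair removed. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$.

We allow a fixed front end that acts on single samples. It is an increasing sequence $\Psi_1\subset\Psi_2\subset\cdots$ of finite subsets of $L^4(\mu)$, each containing the coordinates of $y$. In the basic case every $\Psi_d$ consists of the coordinates alone. We make three assumptions.

**(A1) Exponential-family noise.** We have $\log g(y\mid x)=\theta(x)\cdot y+\theta_0(x)+\chi(y)$ and $\iint(\log g)^2\,d\mu\,d\pi\le\Lambda^2$.

This form includes additive Gaussian noise, Poisson spike counts, and positive emission probabilities on a one-hot alphabet. It is the form used for probabilistic population codes [19].

**(A2) Square-integrable filters.** The densities $p_t,\tilde p_t$ exist, and $\|p_t\|,\|\tilde p_t\|\le M$.

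For $q$ hidden states this holds with $M^2=q$.

Call the stimulus *$(\eta,\Gamma,d)$-observable* if the following holds both for it and for its time reversal. There are affine combinations $\varphi_1,\dots,\varphi_J$ of the variables $\psi(y_t)$, with $\psi\in\Psi_d$ and $1\le t\le d$, such that:

- the functions $b_j(x)=\mathbb E[\varphi_j\mid X_0=x]$ are orthonormal in $L^2(\pi)$;
- $\sum_j(\mathbb E\varphi_j^4)^{1/2}\le\Gamma^2$;
- the projection $\Pi$ onto their span satisfies $\|p_0-\Pi p_0\|\le\eta$.

**(A3) Observability.** For every $\eta>0$, the stimulus is $(\eta,\Gamma(\eta),d(\eta))$-observable for some finite $\Gamma(\eta),d(\eta)\ge1$.

By Gram–Schmidt, (A3) holds if the constants and the functions $\mathbb E[\psi(y_t)\mid X_0=\cdot\,]$ span a dense subspace of $L^2(\pi)$, both for $t\ge1$ and for $t\le-1$. For a finite chain this is a rank condition of Kalman's type, and it allows $\eta=0$.

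For a continuous example, sample a smooth elliptic diffusion on a compact connected manifold. Observe it through an injective continuous map with Gaussian noise, and let the front end contain rectified samples $[a\cdot y-c]_+$ for a dense set of $(a,c)$. Then (A1) and (A2) hold because $|\log g|\le C(1+|y|)$ and the transition density is bounded above and below. Condition (A3) holds because Gaussian convolution and the diffusion semigroup are injective.

## 3 Optimal filters from stacked coherent-set detectors

At time $t$, layer $l\ge1$ receives

$$\Psi_N(y_t),\dots,\Psi_N(y_{t-l+1}),\qquad r_{l-1}(t),\qquad r_{l-1}(t-1),\tag{2}$$

where $r_{l-1}$ is the output of the preceding layer and $r_0$ is empty. All these inputs depend only on the last $l$ samples. The layer performs two operations, governed by a rank $k$ and a resolution $h\in(0,1]$.

**(N1) Past–future CCA with horizon $l$.** The layer forms two $k$-tuples of linear combinations of its centered inputs, the predictive variates $v_l(t)$ and the retrospective variates $u_l(t)$. Each tuple has identity covariance, and is shorter if the inputs span fewer than $k$ dimensions. The score

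$$s_l=\sum_{i,j}\big(\mathbb E[v_{l,i}(0)\,u_{l,j}(l)]\big)^2$$

must be within $h$ of its maximum. The top $k$ canonical pairs attain the maximum.

**(N2) Rectification.** The output $r_l(t)$ is a finite list of square-integrable functions of $v_l(t)$ and $u_l(t)$. Its affine span contains these variates and comes within $h$, in $L^2$, of each function

$$[a\cdot v_l(t)-c]_+,\qquad[a\cdot u_l(t)-c]_+,\qquad |a|=1,\quad |c|\le1/h.\tag{3}$$

The ON and OFF parts of the variates, together with a fixed grid of the units (3), satisfy (N2). This takes at most $(C/h)^{k+2}$ neurons per layer, and the grid does not depend on the stimulus. All learning is thus done by CCA, which has local implementations [20]. Each layer is trained after the previous one and never changes it.

Let $P_v$ and $P_u$ be the orthogonal projections onto the spans of $v_l(0)$ and $u_l(l)$. The operator learned by layer $l$ is $K_l=P_vKP_u$. With exact CCA, its singular functions are the canonical variates.

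**Theorem 1.** *Assume (A1)–(A3) and let $0<\varepsilon\le1$. There are $k,h,N,L_0$, depending only on $\varepsilon$, $M$, $\Lambda$ and the functions $\Gamma(\cdot),d(\cdot)$, such that every network with these parameters satisfies, at every depth $L\ge L_0$,*

$$\|K-K_L\|_{\mathrm{HS}}\le\varepsilon .$$

*Moreover, there are affine readouts $w$ of $v_L(0)$ and $\tilde w$ of $u_L(L)$, with coefficients in $L^2(\pi)$, such that*

$$\|p_0-w\|\le\varepsilon,\qquad\|\tilde p_1-\tilde w\|\le\varepsilon .$$

*If there are $q\ge2$ hidden states and the stimulus is $(0,\Gamma,d)$-observable, one can take $k=q-1$ and $N=d$. In that case $L_0$ and $1/h$ are bounded by a universal polynomial in $q,d,\Gamma,\Lambda,1/\varepsilon$.*

The sensor dimension $n$ does not appear, and no mixing rate or filter stability estimate is assumed. Convergence in Hilbert–Schmidt norm implies convergence, up to sign, of the singular functions of each simple nonzero singular value. The coherent-set membership indices of [1] therefore converge in probability wherever the true singular function is nonzero.

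Under a positivity condition, logarithmic depth suffices.

**Theorem 2.** *Suppose that there are $q\ge2$ hidden states, that all transition probabilities are positive, that (A1) holds with $\inf g>0$, and that the stimulus is $(0,\Gamma,d)$-observable. If $k\ge q-1$ and $N\ge d$, then*

$$\|K-K_L\|_{\mathrm{HS}}^2+\|p_0-w\|^2+\|\tilde p_1-\tilde w\|^2\le C(e^{-cL}+h),$$

*where $w,\tilde w$ are the least-squares readouts and $c,C>0$ depend only on the stimulus.*

Here is the mechanism, with approximation and positivity left to the Supplement. Let $w_t$ be the least-squares readout of $p_t$ at some layer. If the next layer gains nothing, the residual $p_0-w_0$ is uncorrelated with all its inputs. For each $x$, these inputs span $\log g(y_0\mid x)$ up to a term independent of $x$. Through the rectifiers they also span $\log w_0(x)$ and $\log Tw_{-1}(x)$. Hence

$$\mathbb E\big\langle p_0-w_0,\ \log g(y_0\mid\cdot)+\log Tw_{-1}-\log w_0\big\rangle=0.\tag{4}$$

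The left side is at least the sum of two relative entropies. One is the error of $w$ in predicting the next observation, and the other is its failure to obey (1). The error inherited from time $-1$ cancels against the error at time $0$ by stationarity. Both entropies therefore vanish, and observability forces $w=p$.

## 4 Fixed features and zero-threshold neurons

The nonlinear method of [1] is a Galerkin projection onto features chosen in advance. The next result shows what learning the features adds.

Let $X_t=\pm1$ be the symmetric chain with $\mathbb E X_0X_1=1/2$. Let $y_t$ equal $X_t\theta$ plus standard Gaussian noise, where $\theta\in\mathbb R^n$ is an unknown unit vector. Then $K$ has rank one, and its predictive singular function is proportional to $\mathbb E[X_0\mid y_{\le0}]$. The assumptions hold uniformly in $n$ and $\theta$, with the basic front end, $\varphi_1=1$ and $\varphi_2=2\theta\cdot y_1$. Theorem 1 thus gives accuracy $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ neurons and a window of length $\mathrm{poly}(1/\varepsilon)$, in every dimension.

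**Theorem 3.** *For every $\gamma>0$ there is $\varepsilon>0$ with the following property. Fix any window length $\ell$ and let $n$ be large enough. For any family of at most $n^\gamma$ functions of $(y_{-\ell},\dots,y_0)$, there is a $\theta$ for which every linear combination of them is at $L^2$ distance at least $\varepsilon$ from $\mathbb E[X_0\mid y_{\le0}]$.*

The units (3) have thresholds and directions that the neurons of [1] lack. These can often be generated by the original neurons. An *elementary neuron* takes one or two signals, centers them, performs past–future CCA, and outputs the positive or negative part of its first or second predictive variate. It has no adjustable weight or threshold.

**Theorem 4.** *Let $z_1,\dots,z_k$ be the present values of nonconstant, square-integrable, jointly stationary signals. Suppose they cannot be partitioned into two or more pairwise independent groups. Then the outputs of finite circuits of elementary neurons driven by them have dense affine span in $L^2(\sigma(z_1,\dots,z_k))$.*

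The functions (3) form a compact subset of $L^2$. So a finite circuit of elementary neurons meets (N2) whenever $v_l$ and $u_l$ each satisfy this condition. The condition is vacuous for $k=1$. For two hidden states, convergence therefore holds for networks made entirely of zero-threshold CCA neurons, although Theorem 4 does not bound their size.

## 5 Filtering perspective on neurophysiology

The following points are interpretations of the theorems and have not been tested on recordings.

**Predictive and retrospective cells.** The two classes of [1] carry the two messages of the forward–backward algorithm. Predictive cells encode the present state. Retrospective cells encode the state at the beginning of their window, so their lag grows with depth. Together they determine the smoothing posterior of $X_1$, which is proportional to $(Tp_0)\tilde p_1$.

**Rectification.** Rectifiers with staggered thresholds let the next layer form the logarithm of a probability. In logarithmic coordinates Bayes' rule is additive, so a linear neuron can detect a violation of it. This suggests a role for retinal populations that encode one feature at different thresholds [21].

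**The code for uncertainty.** The learned variates are affine in the posterior probabilities. In the population codes of [19], activity is instead linearly related to log-probabilities. A task with a known posterior could distinguish the two codes.

## 6 Discussion

Greedy CCA and rectification solve the nonlinear filtering problem for the stimuli of Section 2. In this setting, detecting coherent sets and performing Bayesian inference lead to the same representation.

**Open issues:**

*(i) Width.* The grid in (N2) is exponential in $k$. For $q$ states the proof uses only $2q$ directions per stream, so a local rule that finds them would give polynomial width. We have not optimized the degree of the polynomial in Theorem 1.

*(ii) Finite data.* The theorems concern population covariances and tolerate an error $h$ at every layer. We do not bound the number of samples needed to meet this tolerance.

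*(iii) Access to the stimulus.* Every layer in (2) receives the stimulus directly. We do not know whether these connections can be removed.

*(iv) Feedback.* Proposition 4 in the Supplement applies to any stationary causal code, including the state of a recurrent circuit. It shows that self-consistent codes are nearly optimal. Whether recurrent plasticity reaches such a code is open.

**Societal impact.** The work is theoretical. It may inform the design of learning hardware on which backpropagation is impractical.

---

# Supplement

## S1 Consequences of a small gain in score

Fix a layer $l$, and put

$$\mathcal E_l=\|K-K_l\|_{\mathrm{HS}}^2=\|K\|_{\mathrm{HS}}^2-s_l,\qquad\Delta_l=s_{l+1}-s_l .$$

Let $P$ and $Q$ project onto the spans of the centered inputs of layer $l+1$ at times $0$ and $l+1$. By (2) and (N2), $P_v\le P$ and $P_u\le Q$. These projections act on a random function separately for each $x$, so they commute with $\Pi$.

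Let $w_t(x)$ be the projection of $p_t(x)$ onto the affine span of $v_l(t)$. Put $R_t=p_t-w_t$ and $R=R_0$. Then

$$\langle w_t,1\rangle=1,\qquad\mathbb E w_t(x)=1,\qquad\|w_t\|,\|R\|\le M .$$

Note also that $M\ge1$. The operator $T$ preserves positivity, constants and integrals, and is a contraction on $L^2(\pi)$.

Let $\tilde R$ be the corresponding residual of $\tilde p_1$ on $u_l(l)$. The reflection $t\mapsto1-t$ preserves the assumptions. It exchanges $K$ with $K^*$, $P$ with $Q$, and $(v_l(0),v_l(-1))$ with $(u_l(l),u_l(l+1))$. Every estimate below for $R$ therefore has a counterpart for $\tilde R$.

**Lemma 1.** *We have $\|K\|_{\mathrm{HS}}\le M$, $\Delta_l\ge-h$, and*

$$\mathcal E_l\le\|R\|^2+\|\tilde R\|^2.\tag{5}$$

*If the stimulus is $(\eta,\Gamma,d)$-observable, then*

$$\|R\|^2\le\eta^2+\Gamma^2\mathcal E_l.\tag{6}$$

*If also $d\le\min(N,l+1)$, then*

$$\|PR\|^2\le\eta^2+\Gamma^2(\Delta_l+h+\sigma_{k+1}^2).\tag{7}$$

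*Proof.* Let $O\varphi(x)=\mathbb E[\varphi\mid X_0=x]$, which is a contraction. The Markov property gives $K\varphi=\langle p_0,O\varphi\rangle$ and $(I-P_v)K\varphi=\langle R,O\varphi\rangle$. Hence $\|K\|_{\mathrm{HS}}\le M$ and $\|(I-P_v)K\|_{\mathrm{HS}}\le\|R\|$. The orthogonal decomposition

$$K-K_l=(I-P_v)K+P_vK(I-P_u)$$

gives (5). Layer $l+1$ could select $v_l(0)$ and $u_l(l)$ again, so $\Delta_l\ge-h$.

Next, $\|(I-\Pi)PR\|\le\|(I-\Pi)R\|\le\|(I-\Pi)p_0\|\le\eta$. Also

$$\langle R,b_j\rangle=(I-P_v)K(\varphi_j-\mathbb E\varphi_j),\qquad\sum_j\operatorname{Var}\varphi_j\le\Gamma^2.\tag{8}$$

Since $(I-P_v)K=(I-P_v)(K-K_l)$, this proves (6).

Let $K'=PKQ$, and let $f$ be a unit vector in the range of $P-P_v$. Ky Fan's maximum principle, applied to the orthonormal family $(v_l(0),f)$, gives

$$s_l+\|K'^*f\|^2\le\sum_{i\le k+1}\sigma_i(K')^2\le s_{l+1}+h+\sigma_{k+1}^2 .$$

Thus $\|(P-P_v)KQ\|_{\mathrm{op}}^2\le\Delta_l+h+\sigma_{k+1}^2$. Each centered $\varphi_j$ lies in the range of $Q$, so applying $P$ to (8) proves (7). ∎

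## S2 Logarithms from rectifiers

From here through Proposition 4 we use only two properties of the network.

- The signal $v(t)=v_l(t)$ is a time-invariant function of $y_{\le t}$, with mean zero and identity covariance.
- The space $V=\operatorname{range}P\oplus\mathbb R$ contains the coordinates of $y_0$ and comes within $h$ of the rectifications (3) of $v(0)$ and $v(-1)$.

Let $\mathcal V$ consist of the square-integrable random functions $F+c$, where $F(x)\in V$ for almost every $x$ and $c$ is a square-integrable random variable that does not depend on $x$. The function $R-PR$ is orthogonal to $V$ for almost every $x$, and its $\pi$-integral is zero. It is therefore orthogonal to $\mathcal V$. For every square-integrable $G$ it follows that

$$|\mathbb E\langle R,G\rangle|\le\|PR\|\,\|G\|+M\operatorname{dist}(G,\mathcal V).\tag{9}$$

**Lemma 2.** *Let $W$ be $w_0$ or $Tw_{-1}$.*

*(a) $\log g(y_0\mid\cdot)\in\mathcal V$.*

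*(b) For $0\le\delta\le1$, $\operatorname{dist}([\delta-W]_+,\mathcal V)\le2Mh$.*

*(c) For $0<\delta\le1$ and $f(z)=[z]_++\delta$ or $f(z)=\max(z,\delta)$, $\operatorname{dist}(\log f(W),\mathcal V)\le3Mh/\delta$.*

*Proof.* (a) Choose $x_0$ with $\log g(y_0\mid x_0)\in L^2$. By (A1), $\log g(y_0\mid x)-\log g(y_0\mid x_0)$ is affine in $y_0$.

For the other parts, write $W(x)=1+\alpha(x)\xi_x$. Here $\alpha\ge0$, $\int\alpha^2d\pi\le M^2$, and $\xi_x$ is the projection of $v(0)$ or $v(-1)$ onto a unit vector. Fix $x$ and omit it from the notation.

(b) If $\alpha\ge h$, then $[\delta-W]_+=\alpha[-\xi-(1-\delta)/\alpha]_+$ is within $\alpha h$ of $V$. If $\alpha<h$, its norm is at most $h$. The $L^2(\pi)$ norm of the bound $(\alpha+1)h$ is at most $2Mh$.

(c) Let $\Phi(\xi)=\log f(1+\alpha\xi)$, and let $\Phi_h$ be $\Phi$ with its argument clipped to $[-1/h,1/h]$. For $\xi>1/h$ the two differ by at most $\log(h\xi)$. For $\xi<-1/h$ they differ by at most $\log(1+1/\delta)$. Hence $|\Phi-\Phi_h|\le h|\xi|/\delta$ everywhere.

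The derivative of $\Phi_h$ starts at zero, jumps to at most $\alpha/\delta$, and then decreases to zero. Consequently

$$\Phi_h(\xi)=\text{const}+\int[\xi-c]_+\,\nu(dc)$$

for a signed measure $\nu$ on $[-1/h,1/h]$ of total variation at most $2\alpha/\delta$. So $\Phi(\xi)$ is within $(2\alpha+1)h/\delta$ of $V$. Taking the $L^2(\pi)$ norm proves (c). ∎

## S3 An entropy inequality for stationary readouts

For $F\in L^1(\pi)$, let $|F|_j$ be the total variation norm of the signed law of $(y_1,\dots,y_j)$ when $X_0$ has signed density $F$. These seminorms satisfy

$$|F|_0=|\langle F,1\rangle|,\qquad|F|_j\le\int|F|\,d\pi,\qquad|F|_{j+1}=\int|g(y\mid\cdot)\,TF|_j\,\mu(dy).\tag{10}$$

The $j$-step prediction error of the readout is $e_j=(\mathbb E|R|_j^2)^{1/2}$. In particular $e_0=0$.

The readout may be negative, so we modify it before taking logarithms. Let $f$ be either function in Lemma 2(c), and define

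$$\rho=Tp_{-1},\quad\omega=Tw_{-1},\quad\hat w_t=f(w_t),\quad\hat\omega=f(\omega),\quad\zeta_t=\hat w_t-w_t,\quad\zeta'=\hat\omega-\omega .$$

Both $\zeta=\zeta_0$ and $\zeta'$ are nonnegative. Put

$$Z(y)=\langle g(y\mid\cdot),\rho\rangle,\quad\hat Z(y)=\langle g(y\mid\cdot),\hat\omega\rangle,\quad\beta=\frac{g(y_0\mid\cdot)\,\hat\omega}{\hat Z(y_0)},\quad G=\log\frac{\beta}{\hat w_0}.$$

Thus $Z$ is the conditional density of $y_0$ given $y_{\le-1}$, and $\beta$ is the Bayes update of the previous readout.

We first bound $G$. Since $\log\delta\le\log f(z)\le[z]_+$, both $\log\hat w_0$ and $\log\hat\omega$ have norm at most $M+\log(1/\delta)$. The map $F\mapsto\langle g(y\mid\cdot),F\rangle$ is a conditional expectation. Hence $\hat Z\ge\delta$ and

$$\mathbb E\hat Z(y_0)=\mathbb E\!\int\hat ZZ\,d\mu\le\|\hat\omega\|\,\|\rho\|\le2M^2 .$$

Using $[\log z]_+^2\le z$ and Lemma 2, we obtain

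$$\|G\|\le\Lambda+4M+3\log(1/\delta),\qquad\operatorname{dist}(G,\mathcal V)\le6Mh/\delta.\tag{11}$$

**Lemma 3.** *For every $d\ge1$,*

$$e_d^2\le12d^2\Big(\mathbb E\langle R-\zeta,G\rangle+\mathbb E\Big\langle\rho,\log\frac{T\hat w_{-1}}{\hat\omega}\Big\rangle+\mathbb E\langle\zeta',1\rangle+\|\zeta\|^2+\|\zeta'\|^2\Big).\tag{12}$$

*Proof.* Let $m=1+\langle\zeta,1\rangle$ and $m'=1+\langle\zeta',1\rangle$ be the masses of $\hat w_0$ and $\hat\omega$. Define

$$\mathcal D=\mathbb E\,\mathrm{KL}(Z\,\|\,\hat Z/m')+\mathbb E\,\mathrm{KL}(\hat w_0/m\,\|\,\beta).$$

We first show that $\mathcal D$ is at most the sum of the first three terms in the parentheses of (12). By (1), on $\{\rho>0\}$,

$$G=\log\frac{p_0}{\hat w_0}-\log\frac{\rho}{\hat\omega}+\log\frac{Z(y_0)}{\hat Z(y_0)}.\tag{13}$$

Since $\mathbb E[p_0\mid y_{\le-1}]=\rho$,

$$\mathbb E\langle p_0,G\rangle=\mathbb E\Big\langle p_0,\log\frac{p_0}{\hat w_0}\Big\rangle-\mathbb E\Big\langle\rho,\log\frac\rho{\hat\omega}\Big\rangle+\mathbb E\!\int Z\log\frac Z{\hat Z}\,d\mu .$$

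All terms are absolutely integrable, by the bounds above and $|z\log z|\le1+z^2$. Joint convexity of $(a,b)\mapsto a\log(a/b)$, followed by stationarity, gives

$$\mathbb E\Big\langle\rho,\log\frac{\rho}{T\hat w_{-1}}\Big\rangle\le\mathbb E\Big\langle p_{-1},\log\frac{p_{-1}}{\hat w_{-1}}\Big\rangle=\mathbb E\Big\langle p_0,\log\frac{p_0}{\hat w_0}\Big\rangle .$$

The filtering errors at the two times therefore cancel. Since $\log m'\le\langle\zeta',1\rangle$, what remains is

$$\mathbb E\langle p_0,G\rangle\ge\mathbb E\,\mathrm{KL}(Z\,\|\,\hat Z/m')-\mathbb E\langle\zeta',1\rangle-\mathbb E\Big\langle\rho,\log\frac{T\hat w_{-1}}{\hat\omega}\Big\rangle .$$

Also, because $m\ge1$,

$$-\langle\hat w_0,G\rangle=m\,\mathrm{KL}(\hat w_0/m\,\|\,\beta)+m\log m\ge\mathrm{KL}(\hat w_0/m\,\|\,\beta).$$

Adding the last two inequalities proves the bound on $\mathcal D$, since $p_0-\hat w_0=R-\zeta$.

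Now fix $y_{\le-1}$ and regard all quantities at time $0$ as functions of $y_0=y$. By (1),

$$g\,TR_{-1}=ZR_0+(Zw_0-g\omega).$$

Hence (10) gives

$$|R_{-1}|_{j+1}\le\mathbb E\big[|R_0|_j\mid y_{\le-1}\big]+\iint|Zw_0-g\omega|\,d\pi\,d\mu.\tag{14}$$

To bound the last integral, pass through the sequence

$$Zw_0,\qquad Z\hat w_0/m,\qquad Z\beta,\qquad\hat Z\beta/m'=g\hat\omega/m',\qquad g\omega .$$

In $L^1(\pi\otimes\mu)$, the first and last distances are at most $2\mathbb E[\langle\zeta,1\rangle\mid y_{\le-1}]$ and $2\langle\zeta',1\rangle$. By Pinsker's inequality, the middle two are at most

$$\mathbb E\big[\sqrt{2\,\mathrm{KL}(\hat w_0/m\,\|\,\beta)}\ \big|\ y_{\le-1}\big]\qquad\text{and}\qquad\sqrt{2\,\mathrm{KL}(Z\,\|\,\hat Z/m')}.$$

Take $L^2$ norms in (14) and use stationarity to get

$$e_{j+1}\le e_j+2\big(\sqrt{\mathcal D}+\|\zeta\|+\|\zeta'\|\big).$$

Summing over $j<d$ and squaring proves (12). ∎

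## S4 Convergence for general dynamics

In this section $C$ denotes an absolute constant.

**Proposition 4.** *Suppose the stimulus is $(\eta,\Gamma,d)$-observable and $\|PR\|+M\sqrt{2h}\le\kappa\le1$. Then*

$$\|R\|^2\le\eta^2+C\,\Gamma^2d\,(\Lambda+M)\,\kappa^{1/12}.$$

*Proof.* Let $w_t^-=[-w_t]_+$. Where $w_0<0$ we have $R\ge w_0^-$. By (9) and Lemma 2(b),

$$\|w_0^-\|^2\le\mathbb E\langle R,w_0^-\rangle\le\kappa\|w_0^-\|+\kappa^2,$$

so $\|w_0^-\|\le2\kappa$.

Apply Lemma 3 with $f(z)=[z]_++\delta$ and $\delta=\sqrt\kappa$. We have $\zeta=w_0^-+\delta$ and $\zeta'\le Tw_{-1}^-+\delta$, so both have norm at most $3\delta$. Also $T\hat w_{-1}\le\hat\omega+Tw_{-1}^-$, which gives

$$\mathbb E\Big\langle\rho,\log\frac{T\hat w_{-1}}{\hat\omega}\Big\rangle\le\frac{\mathbb E\langle\rho,Tw_{-1}^-\rangle}{\delta}\le2M\delta .$$

By (9) and (11), $\mathbb E\langle R-\zeta,G\rangle\le4\delta\|G\|+3\delta$. Therefore

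$$e_d^2\le Cd^2\delta\big(\Lambda+M+\log(1/\delta)\big)\le Cd^2(\Lambda+M)\kappa^{1/3}.\tag{15}$$

It remains to pass from predictions to the filter. Let $y'$ be a copy of $(y_1,\dots,y_d)$ independent of $y_{\le0}$. Let $D(y_{\le0},y')$ be the density, relative to the law of $y'$, of the signed observation law generated by $R$. For fixed $y_{\le0}$, the map $R\mapsto D$ is a conditional expectation. Under the product law we thus have $\|D\|_2\le M$ and $\|D\|_1\le e_d$. Interpolation gives $\|D\|_{4/3}\le(Me_d)^{1/2}$.

Now $\langle R,b_j\rangle=\mathbb E_{y'}[D\varphi_j(y')]$. This variable is the residual of an orthogonal projection of $\langle p_0,b_j\rangle=\mathbb E[\varphi_j\mid y_{\le0}]$. Hölder's inequality gives

$$\mathbb E\langle R,b_j\rangle^2=\mathbb E\big[D\,\varphi_j(y')\,\langle p_0,b_j\rangle\big]\le(Me_d)^{1/2}(\mathbb E\varphi_j^4)^{1/2}.$$

Summing over $j$ yields $\|R\|^2\le\eta^2+\Gamma^2(Me_d)^{1/2}$. Substituting (15) finishes the proof. ∎

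**Proof of Theorem 1.** Write $\Gamma_i=\Gamma(\eta_i)$ and $d_i=d(\eta_i)$, and choose the parameters in the following order.

1. Put $\eta_0=\varepsilon/2$, $\varepsilon'=\varepsilon/(2\Gamma_0)$ and $\eta_1=\varepsilon'/4$.
2. Choose $\kappa\in(0,1]$ with $C\Gamma_1^2d_1(\Lambda+M)\kappa^{1/12}\le\eta_1^2$.
3. Put $\eta_2=\kappa/4$ and $N=d_2$.
4. Choose integers $k$ and $L_1\ge d_2$, and then $h$, so that
$$\Gamma_2^2\Big(\frac{M^2}{L_1}+h+\frac{M^2}{k}\Big)\le\frac{\kappa^2}{16},\qquad M\sqrt{2h}\le\frac\kappa2,\qquad L_1h\le\frac{\varepsilon'^2}{2}.$$

Let $L\ge L_0=2L_1$. All scores lie in $[0,M^2]$, so some $l\in\{L-L_1,\dots,L-1\}$ has $\Delta_l\le M^2/L_1$. Since $\sigma_{k+1}^2\le M^2/k$, inequality (7) at scale $\eta_2$ gives $\|PR\|\le\kappa/2$ at this layer.

Proposition 4 at scale $\eta_1$ gives $\|R\|^2\le2\eta_1^2$, and the same holds for $\tilde R$. By (5), $\mathcal E_l\le\varepsilon'^2/4$. Each later layer increases the error by at most $h$, so $\mathcal E_L\le\varepsilon'^2\le\varepsilon^2$. Finally, (6) at layer $L$ and scale $\eta_0$ gives the two readout bounds.

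With $q$ states, $K\varphi=\langle p_0,O\varphi\rangle$ and $\langle O\varphi,1\rangle=0$, so $K$ has rank at most $q-1$. For $k=q-1$ we have $\sigma_{k+1}=0$, and the term $M^2/k$ can be dropped. We may take $M^2=q$, $\Gamma_i=\Gamma$ and $d_i=d$. Every choice above is then polynomial in the stated parameters. ∎

## S5 Exponential convergence for positive chains

**Proof of Theorem 2.** Constants may now depend on the stimulus. The functions $g$, $\rho$ and $p_t$ are bounded above and bounded away from zero. Fix $\delta>0$ with $p_t,\rho\ge2\delta$. Take $f(z)=\max(z,\delta)$ and $\kappa=\|PR\|+M\sqrt{2h}$.

Here $\zeta=[\delta-w_0]_+$, and $R\ge\delta+\zeta$ wherever $\zeta>0$. By (9) and Lemma 2(b),

$$\delta\,\mathbb E\langle\zeta,1\rangle+\|\zeta\|^2\le\kappa\|\zeta\|+\kappa^2 .$$

Thus $\|\zeta\|\le2\kappa$ and $\mathbb E\langle\zeta,1\rangle\le3\kappa^2/\delta$. Moreover $\zeta'\le T\zeta_{-1}$ and $T\hat w_{-1}\le\hat\omega+T\zeta_{-1}$. Every term in (12) after the first is therefore at most $C\kappa^2$.

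All six quantities inside the logarithms in (13) are at least $\delta$. They satisfy

$$|p_0-\hat w_0|\le|R|,\qquad|\rho-\hat\omega|\le|TR_{-1}|,\qquad|Z-\hat Z|\le C\langle|\rho-\hat\omega|,1\rangle .$$

Hence $\|G\|\le C\|R\|$. Combining (9), the distance bound in (11), and (12) gives

$$e_d^2\le C(\kappa\|R\|+\kappa^2).$$

Since $\eta=0$, the residual takes values in the range of $\Pi$. On this finite-dimensional space $|\cdot|_d$ is a norm, because the observation law determines every $\langle\cdot,b_j\rangle$. So $\|R\|\le Ce_d$, and it follows that $\|R\|\le C\kappa$.

By (5), (7) and $\sigma_{k+1}=0$, for $l\ge d$ we have $\mathcal E_l\le C(\Delta_l+2h)$, where we may take $C>1$. Since $\Delta_l=\mathcal E_l-\mathcal E_{l+1}$, this reads

$$\mathcal E_{l+1}\le(1-1/C)\,\mathcal E_l+2h .$$

Iterating and applying (6) proves the theorem. ∎

## S6 The lower bound for fixed features

**Proof of Theorem 3.** Draw $\theta$ uniformly from the unit sphere. The target is $\tanh(\theta\cdot y_0+b)$, where $\tanh b=\mathbb E[X_0\mid\theta,y_{\le-1}]\in[-\frac12,\frac12]$. Given $\theta$ and $y_{\le-1}$, the density of $y_0$ relative to the standard Gaussian is at least $\frac12e^{-1/2}\cosh(\theta\cdot y_0)\ge\frac14$.

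Expand $\tanh(z+b)=\sum_jc_j(b)H_j(z)$ in orthonormal Hermite polynomials. This function is not a polynomial, and each $c_j$ is continuous. By compactness, there are a finite set $\mathcal J$ of degrees larger than $\gamma$ and a constant $c>0$ such that $\max_{j\in\mathcal J}c_j(b)^2\ge c$ for all possible $b$. Both depend only on $\gamma$.

Fix $Y=(y_{-\ell},\dots,y_{-1})$. Combinations of the features that are not Gaussian square-integrable in $y_0$ have infinite conditional error. The others form a space of dimension at most $n^\gamma$. Project this space onto the $j$th Hermite subspace, and let $o_j\in[0,1]$ be the squared norm of the projection of $H_j(\theta\cdot y_0)$ onto the image. The conditional squared error of every combination is at least

$$\tfrac14\max_{j\in\mathcal J}c_j(b)^2(1-o_j)\ \ge\ \tfrac c4\Big(1-\sum_{j\in\mathcal J}o_j\Big).$$

The Gaussian inner product of $H_j(\theta\cdot y_0)$ and $H_j(\theta'\cdot y_0)$ is $(\theta\cdot\theta')^j$. Let $\theta'$ be an independent copy of $\theta$. If $Y$ were standard Gaussian and independent of $\theta$, the Cauchy–Schwarz inequality for Hilbert–Schmidt operators would give

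$$\mathbb E\,o_j\le n^{\gamma/2}\big(\mathbb E(\theta\cdot\theta')^{2j}\big)^{1/2}=O(n^{(\gamma-j)/2}).$$

The true law of $(\theta,Y)$ has a density with respect to that product law. It is a mixture of the functions $\exp(\sum_t x_t\,\theta\cdot y_t-\ell/2)$, so its second moment is at most $e^\ell$. By Cauchy–Schwarz, $\mathbb E\,o_j\to0$ under the true law as well.

For large $n$, the minimal squared error averaged over $\theta$ is thus at least $c/8$. Some $\theta$ attains this bound, so we may take $\varepsilon^2=c/8$. ∎

## S7 Circuits of zero-threshold neurons

**Proof of Theorem 4.** We use only that the canonical variates form an orthonormal basis of the centered span of a neuron's inputs.

Let $\mathcal C$ be the $L^2$ closure of the set of functions $\alpha f+\beta$, where $\alpha,\beta\in\mathbb R$ and $f$ is one of the $z_i$ or the output of a finite circuit. By continuity, $f\in\mathcal C$ implies $[\pm(f-\mathbb Ef)]_+\in\mathcal C$. Let $\mathcal G$ be the class of events, modulo null sets, whose indicators lie in $\mathcal C$. It contains the trivial events and is closed under complements and monotone limits. It suffices to prove that $\mathcal G\supset\sigma(z_1,\dots,z_k)$.

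*Step 1: if $f\in\mathcal C$, then $\{f>c\}\in\mathcal G$.* By monotone limits, we may assume that $\mathbb P(f=c)=0$ and $0<\mathbb P(f>c)<1$. Let $f_{a,b}$ be $f$ clipped to $[a,b]$. If $f_{a,b}\in\mathcal C$ has mean $m$, its centered ON and OFF parts are $f_{m,b}-m$ and $m-f_{a,m}$. So $f_{m,b},f_{a,m}\in\mathcal C$.

Start from $(-\infty,\infty)$ and split repeatedly, always keeping a subinterval that contains $c$. For every nondegenerate interval containing $c$, the clipped mean lies strictly inside the interval. Each mean is an endpoint of the next interval, so by dominated convergence the clipped mean of the limiting interval is one of its endpoints. The intervals must therefore shrink to $\{c\}$. Along them, $(f_{a,b}-a)/(b-a)\to1_{\{f>c\}}$ in $L^2$.

*Step 2: if $A,B\in\mathcal G$ are positively correlated, then $A\setminus B\in\mathcal G$.* We may assume $A\ne B$. The covariance matrix $\Sigma$ of $(1_A,1_B)$ is then invertible. Apply two-input neurons to circuit outputs whose affine images approximate these indicators. Along a subsequence, the canonical variates converge to an orthonormal pair

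$$\xi_i=a_i1_A+b_i1_B-c_i,\qquad i=1,2,$$

with $[\pm\xi_i]_+\in\mathcal C$. Orthonormality gives $a_1b_1+a_2b_2=(\Sigma^{-1})_{12}<0$. After a change of sign, some $\xi_i$ thus has $a_i>0>b_i$. Then $A\setminus B=\{\xi_i>c\}$ for a suitable $c\ne0$. This is a superlevel set of $[\xi_i]_+$ or of $-[-\xi_i]_+$, so Step 1 applies.

Nested nontrivial events are positively correlated. Hence $\mathcal G$ is closed under proper differences and is a Dynkin system. Since $A\cap B=A\setminus(A\setminus B)=A\setminus B^c$, it also contains the intersection of any two of its events that are not independent.

*Step 3: if two $\sigma$-algebras $\mathcal A,\mathcal B\subset\mathcal G$ are not independent, then $\mathcal A\vee\mathcal B\subset\mathcal G$.* We use the following observation. Let $\nu$ be a nonzero additive set function on a $\sigma$-algebra, possibly vector-valued, that vanishes on the whole space. Then a Dynkin system containing every set with $\nu\ne0$ contains the entire $\sigma$-algebra. Indeed, if $\nu(A)=0$, then $A$ or $A^c$ contains a set with $\nu\neq0$, and is therefore a disjoint union of two such sets.

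First fix $B\in\mathcal B$ that is not independent of $\mathcal A$. Apply the observation to $\nu(A)=\operatorname{Cov}(1_A,1_B)$ and the Dynkin system $\{A\in\mathcal A:A\cap B\in\mathcal G\}$. This gives $A\cap B\in\mathcal G$ for all $A\in\mathcal A$.

Next apply it to $\nu(B)=(\operatorname{Cov}(1_A,1_B))_{A\in\mathcal A}$ and the Dynkin system of those $B\in\mathcal B$ for which $A\cap B\in\mathcal G$ for all $A\in\mathcal A$. This shows that every intersection $A\cap B$ lies in $\mathcal G$. The $\pi$–$\lambda$ theorem completes the step.

Finally, Step 1 and the $\pi$–$\lambda$ theorem give $\sigma(z_i)\subset\mathcal G$ for each $i$. Start with the singleton groups and use Step 3 to merge any two groups that are not independent. By hypothesis, the merging stops only when one group remains. ∎
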